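# Limits of Finite Axiomatization in Awareness Logic with Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study asks whether Awareness Logic with Partition ($\mathcal{ALP}$), over infinitely many atoms, can be axiomatized without its auxiliary indistinguishability operator $[\equiv]$. For two or more agents, we construct valid formulas $\theta_n$ of length $O(n)$ that mention only explicit knowledge. Every $[\equiv]$-free derivation of $\theta_n$ by schematic rules that are sound in each model uses a rule with at least $n$ metavariables for atoms or propositional formulas. The bound is exact, and adding common or distributed knowledge does not lower it. When metavariables range only over atoms and arbitrary formulas, as in the original system, the logic of awareness, implicit knowledge and explicit knowledge has no finite schematic axiomatization at all, even for one agent. The normal modal logic of the two implicit knowledge operators of $\mathcal{ALP}$ is finitely axiomatizable exactly when there are at most two agents. Finally, we give a complete $[\equiv]$-free system with an infinite family of axioms, and show that a rule with a fresh-atom side condition makes it finite.

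## 1 INTRODUCTION

Logics of awareness separate what an agent knows implicitly from what the agent can actually use. In (Fagin and Halpern, 1988), the separation is made by a filter on formulas: explicit knowledge is implicit knowledge together with awareness.

In $\mathcal{ALP}$ (Kubono et al., 2023), awareness also acts on possible worlds. Worlds that agree on the atoms of which an agent is aware are indistinguishable, and explicit knowledge must survive any sequence of accessibility and indistinguishability steps. Awareness is relative to a viewpoint, and an agent cannot ascribe to others more awareness than the agent has.

That paper presents a finite Hilbert-system. Besides awareness $A^i_j$, implicit knowledge $L_j$ and explicit knowledge $K^i_j$, it uses two auxiliary operators: $[\equiv]^i_j$ for indistinguishability and $C^i_j$ for a stronger kind of implicit knowledge. The relationship between $C^i_j$ and $L_j$ is left there for future work.

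A natural improvement would be a finite system that speaks only of awareness and knowledge. We show how far such an improvement can go. Rules are schematic, with no side conditions, unless we say otherwise.

1. With at least two agents, no finite $[\equiv]$-free system whose rules are sound in each model derives all validities of explicit knowledge. This holds even with metavariables for propositional formulas, and with any further operators determined by the accessibility relations of $L_j$ and $C^i_j$ (Theorem 1).
2. Without metavariables for propositional formulas, the logic of $A^i_j$, $L_j$ and $K^i_j$ has no finite axiomatization, whatever the rules and the number of agents (Theorem 2).
3. The logic of $L_j$ and $C^i_j$ is finitely axiomatizable as a normal modal logic iff there are at most two agents (Theorems 3 and 6).
4. One infinite family of axioms replaces $[\equiv]^i_j$ (Theorem 5). For one agent it reduces to a single schema with a propositional metavariable. For any number of agents, a finite system exists if a rule may require a fresh atom (Theorem 7).

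Section 2 describes the example behind the main lower bound, and Section 3 recalls the logic and formalizes the example. Section 4 proves the lower bounds, and Section 5 gives the complete systems. Related work is discussed in Section 6, and Section 7 concludes.

## 2 EXAMPLE: TODAY'S PRICE AND TOMORROW'S PRICE

**Example.** A wholesaler has fixed today's price $u$ and a different price $v$ for tomorrow. Both have $n$ binary digits. Agent $b$ has seen the two numbers, but does not know which belongs to which day. Agent $a$ has been told only whether the price will rise or fall. Agent $a$ is aware of every digit of today's price, and has a correct picture of $b$'s knowledge.

Can unawareness of other matters prevent $a$ from knowing explicitly whether the price will rise?

For this to happen, $a$ must confuse some world where it rises with some world where it falls. From $a$'s viewpoint, $b$ then confuses these worlds too. They must therefore be $(u,v)$ and $(v,u)$ for some $u\ne v$. But these worlds differ in a digit of today's price, so $a$ distinguishes them.

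Now suppose that $a$ attends to only $n-1$ yes-or-no properties of today's price. Whichever they are, two prices $u\ne v$ share all of them. Agent $a$ may then confuse $(u,v)$ with $(v,u)$, and this one confusion connects all the worlds.

Thus the situation is impossible, but no $n-1$ properties of the price show that it is. A schematic rule can refer to only a fixed number of such properties, and this gives the lower bound.

## 3 AWARENESS LOGIC WITH PARTITION

### 3.1 Language

Let $\mathcal P$ be a countably infinite set of atoms and $\mathcal G$ a finite non-empty set of agents. The language $\mathcal L^-$ is that of $\mathcal{ALP}$ without $[\equiv]^i_j$:

$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid A^i_j\varphi\mid L_j\varphi\mid C^i_j\varphi\mid K^i_j\varphi ,$$

where $p\in\mathcal P$ and $i,j\in\mathcal G$. The superscript is the viewpoint.

We write $\mathcal L_K$, $\mathcal L_{LC}$ and $\mathcal L_{ALK}$ for the fragments with only the indicated operators. A formula is *propositional* if it is built from atoms by Boolean connectives. The set of atoms in $\varphi$ is $At(\varphi)$. We abbreviate

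$$\mathrm{ind}^i_j(\varphi):=\varphi\wedge C^i_j(\varphi\to L_j\varphi)\to C^i_j\varphi .$$

### 3.2 Semantics

We need structures that are more general than models. For equivalence relations $R$ and $E$, let $R\sqcup E$ be the least equivalence relation containing both. It equals $(R\circ E)^+$.

**Definition 1.** A *frame* is a non-empty set $W$ with equivalence relations $R_j$ and $S^i_j$ for $i,j\in\mathcal G$. A *structure* is a frame with a valuation $V:\mathcal P\to2^W$ and awareness sets $\mathscr A^i_j\subseteq\mathscr A^i_i\subseteq\mathcal P$. We write $w\equiv^i_jv$ if $w$ and $v$ agree on all atoms in $\mathscr A^i_j$. A structure is a *model* if, for all $i,j$, the set $\mathscr A^i_j$ is non-empty and $S^i_j=R_j\sqcup{\equiv^i_j}$.

**Definition 2.** In a structure $M$, atoms and Boolean connectives have their usual meaning, and:

- $M,w\vDash A^i_j\varphi$ iff $At(\varphi)\subseteq\mathscr A^i_j$;
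- $M,w\vDash L_j\varphi$ iff $\varphi$ holds throughout the $R_j$-class of $w$;
- $M,w\vDash C^i_j\varphi$ iff $\varphi$ holds throughout the $S^i_j$-class of $w$;
- $M,w\vDash K^i_j\varphi$ iff $M,w\vDash A^i_j\varphi\wedge C^i_j\varphi$.

A formula is *valid* if it holds throughout every model.

On models this is the semantics of (Kubono et al., 2023), where $[\equiv]^i_j$ is the box for $\equiv^i_j$. The condition on awareness sets gives, in every model,

$${\equiv^i_i}\subseteq{\equiv^i_j}\subseteq S^i_j. \tag{1}$$

The first lemma turns structures into models.

**Lemma 1.** *Let $N$ be a structure and $P$ a finite set of atoms. Suppose that there are equivalence relations $E^i_j$, each with at most $2^{\aleph_0}$ classes, such that:*

- *(a) $E^i_i\subseteq E^i_j$;*
- *(b) $E^i_j$-related worlds agree on $\mathscr A^i_j\cap P$;*
- *(c) $S^i_j=R_j\sqcup E^i_j$.*

*Then some model has the same frame as $N$, the same valuation on $P$, and the same sets $\mathscr A^i_j\cap P$. In particular, every valid formula of $\mathcal L^-$ with atoms in $P$ holds throughout $N$.*

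*Proof.* Choose pairwise disjoint infinite sets $H^i_j\subseteq\mathcal P\setminus P$. Give the classes of $E^i_j$ distinct truth assignments on $H^i_j$, so that agreement on $H^i_j$ is exactly $E^i_j$. As new awareness sets, take $(\mathscr A^i_j\cap P)\cup H^i_j$ for $j\ne i$, and $(\mathscr A^i_i\cap P)\cup\bigcup_kH^i_k$ for $j=i$. By (a) and (b), the new relation $\equiv^i_j$ is $E^i_j$. By (c), we have a model. ∎

The cardinality condition will always hold. Our relations are either on finite sets, or have finitely many classes for each $\equiv^i_j$-class or $S^i_j$-class of a given model.

**Lemma 2.** *Let $w$ be a world of a model. If $\varphi$ has the same truth value at any two $\equiv^i_j$-related worlds in the $S^i_j$-class of $w$, then $\mathrm{ind}^i_j(\varphi)$ holds at $w$.*

*Proof.* Assume the antecedent. Within this class, the truth of $\varphi$ is preserved by both $R_j$-steps and $\equiv^i_j$-steps. Every world of the class is reached from $w$ by such steps. ∎

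### 3.3 Formalization of the Example

Let $a\ne b$ be agents and $n\ge2$. The structure $N_n$ is defined as follows.

- The worlds are the pairs $(u,v)$ of distinct numbers in $\{0,\dots,2^n-1\}$.
- $R_a$ has two classes, $W_<=\{(u,v):u<v\}$ and its complement.
- For $j\ne a$, the classes of $R_j$ are the sets $\{(u,v),(v,u)\}$.
- $S^a_a$ is universal, and $S^i_j=R_j$ for every other pair $(i,j)$.
- For $1\le m\le n$, the atom $p_m$ holds at $(u,v)$ iff the $m$-th lowest binary digit of $u$ is 1. Other atoms are false everywhere.
- Every awareness set is $\mathcal P$.

The price rises iff today's price is the lowest that $b$ considers possible. We express this by $\mu_n$, where

$$\mu_1:=p_1\to K^a_bp_1,$$

$$\mu_m:=(p_m\to K^a_bp_m)\wedge\big((K^a_bp_m\vee K^a_b\neg p_m)\to\mu_{m-1}\big).$$

The following formula of $\mathcal L_K$ has $O(n)$ symbols:

$$\theta_n:=\mu_n\wedge K^a_a(\mu_n\to K^b_a\mu_n)\to K^a_a\mu_n .$$

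**Lemma 3.** *The formula $\theta_n$ is valid, but it is false in $N_n$ at every world of $W_<$.*

*Proof.* Suppose that the antecedent holds at a world of a model. Then $p_1,\dots,p_n\in\mathscr A^a_a$. The formula $\mu_n$ is a Boolean combination of these atoms and formulas $K^a_b\psi$, so by (1) it is invariant under $\equiv^a_a$. Since $R_a\subseteq S^b_a$, the antecedent implies $C^a_a(\mu_n\to L_a\mu_n)$. Lemma 2 gives $C^a_a\mu_n$, and hence $K^a_a\mu_n$.

In $N_n$, the formula $\mu_m$ holds at $(u,v)$ iff $u\bmod2^m\le v\bmod2^m$. This is immediate for $m=1$. For $m>1$, the formula reduces to $\mu_{m-1}$ when the $m$-th digits agree, and to $\neg p_m$ when they differ. Thus $\mu_n$ defines $W_<$. As $S^b_a=R_a$, the formula $\mu_n\to K^b_a\mu_n$ holds everywhere. As $S^a_a$ is universal, $K^a_a\mu_n$ holds nowhere. ∎

## 4 LOWER BOUNDS FOR HILBERT-SYSTEMS

Validity in $\mathcal{ALP}$ is not closed under uniform substitution, so we must say what a schema may contain.

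**Definition 3.** A *schema* is built from metavariables by the connectives and operators of the language. A metavariable is of one of three kinds: it ranges over all formulas, over propositional formulas, or over atoms. The last two kinds are called *restricted*.

A *rule* consists of finitely many premise schemas and a conclusion schema. An axiom is a rule without premises. The *width* of a rule is the number of its restricted metavariables. A rule is *model-sound* if, for each instance and each model, the conclusion holds throughout the model whenever the premises do.

A *system* is a set of rules. It *axiomatizes* a language if its rules are in that language and its theorems are exactly the valid formulas of that language.

The rules of (Kubono et al., 2023) are model-sound, have no propositional metavariables, and have width at most one. Width one occurs in the axiom $A^i_jp\wedge p\to[\equiv]^i_jp$. As usual, we regard the tautologies as generated by finitely many schemas.

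### 4.1 Explicit Knowledge

We allow the language to be enriched. An $r$-ary *frame operator* assigns to each frame a function $(2^W)^r\to2^W$, which is applied to the truth sets of its arguments. Examples are $L_j$, $C^i_j$, the universal modality, counting modalities, and common or distributed knowledge for any family of the relations $R_j$ and $S^i_j$.

**Lemma 4.** *Let $X_1,\dots,X_k$, with $k<n$, be truth sets of propositional formulas in $N_n$. There are a model $M$ on the frame of $N_n$ and an atom $h$ such that:*

1. *every awareness set of $M$ includes $\mathcal P\setminus\{h\}$;*
2. *each $X_s$ is the truth set in $M$ of an atom other than $h$;*
3. *every set of worlds is the truth set in $M$ of a formula of $\mathcal L_K$ without $h$.*

*Proof.* Whether $(u,v)\in X_s$ depends only on $u$. Since $2^k<2^n$, there are $u\ne v$ such that no $X_s$ separates the two worlds of $e=\{(u,v),(v,u)\}$.

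Let $V(h)=W_<$. Let the values of the other atoms run through exactly the sets that do not separate $e$. Put $\mathscr A^a_j=\mathcal P\setminus\{h\}$, and $\mathscr A^i_j=\mathcal P$ for $i\ne a$. Items 1 and 2 hold.

The only non-singleton class of $\equiv^a_j$ is $e$, and $\equiv^i_j$ is the identity for $i\ne a$. The set $e$ meets both $R_a$-classes, and it is an $R_j$-class for $j\ne a$. Hence $S^i_j=R_j\sqcup{\equiv^i_j}$ for all $i,j$, and $M$ is a model.

For item 3, take an atom $r\ne h$ whose value is the non-empty set $W_<\setminus e$. Then $\lambda=\neg K^b_a\neg r$ defines $W_<$. Given a set $X$, take atoms $r_1,r_2\neq h$ whose values are the unions of the $R_b$-classes meeting $X\cap W_<$ and $X\setminus W_<$, respectively. Each $R_b$-class has one world in $W_<$ and one outside it. Therefore $(\lambda\wedge r_1)\vee(\neg\lambda\wedge r_2)$ defines $X$. ∎

**Theorem 1.** *Let $|\mathcal G|\ge2$ and $n\ge2$. Let $\mathcal L$ extend $\mathcal L_K$ by any collection of awareness operators and frame operators. Every derivation of $\theta_n$ by model-sound rules in $\mathcal L$ uses a rule of width at least $n$. Consequently, no finite system of model-sound rules in $\mathcal L$ derives all valid formulas of $\mathcal L_K$.*

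*Proof.* By Lemma 3, it suffices to show that a model-sound rule of width less than $n$ preserves truth throughout $N_n$.

Take an instance whose premises hold throughout $N_n$. Apply Lemma 4 to the truth sets of the values of its restricted metavariables. Form a second instance by giving each restricted metavariable an atom other than $h$, and each other metavariable a formula of $\mathcal L_K$ without $h$. By items 2 and 3, we can make each new value have the same truth set in $M$ as the old value has in $N_n$.

All awareness conditions are met in both instances. Thus, on both sides, $A^i_j$ is constantly true and $K^i_j$ is the box for $S^i_j$. The frames are equal. By induction, each subschema has the same truth set in the first instance in $N_n$ as in the second instance in $M$.

The new premises therefore hold throughout $M$. By model-soundness, so does the new conclusion. Hence the old conclusion holds throughout $N_n$. ∎

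The bound is exact. The proof of validity in Lemma 3 does not require the atoms to be distinct, so $\theta_n$ is an instance of a valid schema of width $n$.

### 4.2 Arbitrary Rules

In the format of the original system, we can drop both model-soundness and the assumption on the number of agents. A single structure is no longer enough, since a rule need not preserve truth even in a model. We use substitutions instead.

Fix $n\ge2$, the set $P=\{p_1,\dots,p_n,q\}$, and an agent $a$. If there is another agent, let $c$ be one and put $z:=K^c_cq$. Otherwise, let $c=a$ and $z:=L_aq$.

For $u\in\{0,1\}^n$, let $\hat u$ be the conjunction of literals in $p_1,\dots,p_n$ that describes $u$. Call $u$ *even* or *odd* according to its number of ones. Let $\chi$ be the conjunction of

$$K^c_a\Big((z\to L_az)\wedge\bigwedge_{u\text{ even}}\neg L_a\neg(q\wedge\hat u)\Big)$$

and all formulas $\neg A^i_jr$ with $r\in P$ and $(i,j)\notin\{(c,a),(c,c)\}$. Put $\zeta:=\chi\wedge z$, so that $\zeta\in\mathcal L_{ALK}$ and $At(\zeta)=P$. The substitution $\tau_m$ replaces $p_m$ by $p_m\leftrightarrow\neg\zeta$ and fixes the other atoms.

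**Lemma 5.** *Let $\varphi\in\mathcal L^-$ and $At(\varphi)\subseteq P$. If $\varphi$ and $\tau_m\varphi$ are valid, then $\tau_l\varphi$ is valid for every $l$.*

*Proof.* Let $l\ne m$. Take a model $M$, and let $Z$ be the truth set of $\zeta$. Form a structure $M^l$ by reversing the value of $p_l$ on $Z$ and deleting $p_l$ from every awareness set that does not include $P$. By induction on formulas with atoms in $P$,

$$M,w\vDash\tau_l\varphi\quad\text{iff}\quad M^l,w\vDash\varphi. \tag{2}$$

We show that $\varphi$ holds throughout $M^l$. If $Z$ is empty, Lemma 1 applies to $M^l$ with the relations $\equiv^i_j$ of $M$, and the validity of $\varphi$ suffices.

Suppose that $Z$ is non-empty. Then $\mathscr A^c_a$ and $\mathscr A^c_c$ include $P$, and the other awareness sets are disjoint from $P$. The formula $\chi$ is constant on each $S^c_a$-class. Because of its clause $z\to L_az$, the set $Z$ is a union of $R_a$-classes.

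Form $N$ from $M$ by reversing both $p_l$ and $p_m$ on $Z$. This double reversal permutes the even assignments. So, inside an $S^c_a$-class where $\chi$ held, every $R_a$-class still realizes $q\wedge\hat u$ for each even $u$. The other $S^c_a$-classes are untouched, and the truth set of $z$ is unchanged. Hence $\zeta$ still defines $Z$ in $N$.

Let $E^c_a$ relate the worlds that are $S^c_a$-related and agree on $P$ in $N$. For all other pairs, let $E^i_j$ be the relation $\equiv^i_j$ of $M$. We check the conditions of Lemma 1 for $N$.

- For (c), only the pair $(c,a)$ needs attention. In an $S^c_a$-class where $\chi$ holds, any two $R_a$-classes are linked by $E^c_a$, since both realize $q\wedge\hat u$ for an even $u$. In the other classes, $E^c_a$ contains $\equiv^c_a$.
- For (a) and (b), we need only show that ${\equiv^c_c}\subseteq E^c_a$ when $c\ne a$. By (1), ${\equiv^c_c}\subseteq S^c_a\cap S^c_c$, so this relation preserves $\chi$ and $z$, and hence $Z$. It also preserves the old values on $P$. Therefore it preserves the new ones.

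Lemma 1 gives a model $M'$ in which $\zeta$ defines $Z$. In $(M')^m$, the atom $p_m$ has been reversed twice and $p_l$ once. Thus $(M')^m$ and $M^l$ have the same frame, and the same valuation and awareness on $P$. Since $\tau_m\varphi$ holds throughout $M'$, equivalence (2) for $M'$ and $m$ shows that $\varphi$ holds throughout $M^l$. ∎

**Theorem 2.** *For any number of agents, neither $\mathcal L^-$ nor $\mathcal L_{ALK}$ is axiomatized by a system of bounded width without propositional metavariables. In particular, no finite system without propositional metavariables axiomatizes either language.*

*Proof.* Suppose that there is such a system, and take $n\geq 2$ greater than all its widths. Its rules preserve validity, because its theorems are exactly the valid formulas.

Let $o$ be the disjunction of the $\hat u$ with $u$ odd. By Lemma 2,

$$\eta:=o\wedge K^c_a(o\to L_ao)\to K^c_ao$$

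is valid. Take a derivation of $\eta$ and replace every atom outside $P$ by $q$. The result is still a derivation of $\eta$.

We show by induction that $\tau_l\varphi$ is valid for every line $\varphi$ and every $l$. Consider the rule instance that yields $\varphi$. Some $p_m$ is not the value of any of its atom metavariables. Applying $\tau_m$ therefore gives another instance of the same rule. Its premises are valid by the induction hypothesis, so $\tau_m\varphi$ is valid. Since $\varphi$ is also valid, Lemma 5 completes the step.

It remains to refute $\tau_1\eta$. Let all $R_j$ have the same two classes $X_0$ and $X_1$. For each even assignment, $X_1$ contains one world, where $q$ is true, and $X_0$ contains two worlds, one with $q$ true and one with $q$ false. Put $\mathscr A^c_a=\mathscr A^c_c=P$, and leave the other awareness sets empty. Let $E^c_a$ be agreement on $P$, let every other $E^i_j$ be the identity, and put $S^i_j=R_j\sqcup E^i_j$.

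In the model given by Lemma 1, $S^c_a$ is universal, $z$ defines $X_1$, and $\chi$ holds everywhere. Hence $\tau_1o$ defines $X_1$, and $\tau_1\eta$ is false on $X_1$. This is a contradiction. ∎

### 4.3 The Two Kinds of Implicit Knowledge

For $\mathcal L_{LC}$, the choice of metavariables does not matter. By Lemma 1 with empty awareness sets, every valuation of finitely many atoms on the frame of a model occurs in some model on that frame. So the valid formulas of $\mathcal L_{LC}$ are closed under uniform substitution and form a normal modal logic. Such a logic is *finitely axiomatizable* if it is the least normal logic containing some finite set of formulas.

**Theorem 3.** *If $|\mathcal G|\ge3$, the normal modal logic of $\mathcal L_{LC}$ is not finitely axiomatizable.*

*Proof.* Let $a,b,c$ be distinct agents. Define a frame $F_n$ on $\{0,1\}^n\times\{0,1\}^n$ as follows.

- The classes of $R_a$ are the diagonal and its complement.
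- The classes of $R_b$ are the rows, on which the first coordinate is fixed.
- For $j\ne a,b$, the classes of $R_j$ are the columns.
- $S^a_a$ is universal, and $S^i_j=R_j$ for every other pair.

Put $\varepsilon_n:=\bigwedge_{m\le n}(C^a_bp_m\leftrightarrow C^a_cq_m)$. By (1) and Lemma 2, $\mathrm{ind}^a_a(\varepsilon_n)$ is valid. If the $p_m$ and $q_m$ describe the first and second coordinates, then $\varepsilon_n$ defines the diagonal of $F_n$, and $\mathrm{ind}^a_a(\varepsilon_n)$ fails there.

Now let $\varphi$ be a valid formula with fewer than $n$ subformulas. We claim that it holds throughout $F_n$ under every valuation. Fix a valuation and take empty awareness sets.

Two rows $u\ne v$ agree on all subformulas of the forms $L_b\psi$ and $C^i_b\psi$. Merge these rows into one class of $R_b$ and of each $S^i_b$. By induction, no subformula of $\varphi$ changes its truth set. Indeed, the new value of such a box on the merged class is the conjunction of its two old values, and these are equal.

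Let each $E^a_j$ have $\{(u,u),(v,u)\}$ as its only non-singleton class, and let $E^i_j$ be the identity for $i\ne a$. This pair of worlds lies in one column and in the merged row, and it meets both $R_a$-classes. So Lemma 1 applies to the modified structure, which proves the claim.

Any finite set of valid formulas is therefore valid on $F_n$ for large $n$, and so is the normal logic it generates. That logic omits $\mathrm{ind}^a_a(\varepsilon_n)$. ∎

## 5 HILBERT-SYSTEMS WITHOUT $[\equiv]$

Each lower bound used a consequence of Lemma 2. We now show that induction principles of this kind are all that is needed.

**Definition 4.** Let $Q$ be a finite set of atoms. A formula is *$(i,j,Q)$-stable* if it is a Boolean combination of atoms in $Q$ and, only when $i=j$, formulas $C^i_k\psi$ with $k\ne i$.

The system $\mathbf{ALP}^-$ is given in Table 1. The entry STB stands for an infinite family of schemas. Empty conjunctions are read as tautologies.

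**Table 1: The system $\mathbf{ALP}^-$.**

| Name | Axioms and rules |
|---|---|
| TAUT | Propositional tautologies |
| AO | $A^i_j\varphi\leftrightarrow A^i_jO\varphi$, for $O\in\{\neg,A^k_l,L_l,C^k_l,K^k_l\}$ |
| AC | $A^i_j(\varphi\wedge\psi)\leftrightarrow A^i_j\varphi\wedge A^i_j\psi$ |
| AI | $A^i_j\varphi\to A^i_i\varphi$ |
| KA, NKA | $A^i_j\varphi\to C^k_lA^i_j\varphi$ and $\neg A^i_j\varphi\to C^k_l\neg A^i_j\varphi$ |
| S5 | K, T and 5 for each $L_j$ and $C^i_j$ |
| CL | $C^i_j\varphi\to L_j\varphi$ |
| KAC | $K^i_j\varphi\leftrightarrow A^i_j\varphi\wedge C^i_j\varphi$ |
| STB | $\big(\bigwedge_{p\in Q}A^i_jp\big)\to\mathrm{ind}^i_j(\varphi)$, for $(i,j,Q)$-stable $\varphi$ |
| Rules | Modus ponens, and necessitation for each $L_j$ and $C^i_j$ |

### 5.1 Soundness

**Theorem 4.** *Every axiom and rule of $\mathbf{ALP}^-$ is model-sound.*

*Proof.* If $Q\subseteq\mathscr A^i_j$, then an $(i,j,Q)$-stable formula is invariant under $\equiv^i_j$ by (1). So STB follows from Lemma 2. The other entries follow directly from Definitions 1 and 2. ∎

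### 5.2 Completeness

We use a finite canonical model, as is standard for common knowledge (Fagin et al., 1995).

Let $\varphi_0$ be consistent and $P=At(\varphi_0)$. By AO and AC, $\vdash A^i_j\psi\leftrightarrow\bigwedge_{p\in At(\psi)}A^i_jp$. Together with KAC, this lets us assume that $\varphi_0$ contains no $K^i_j$ and applies awareness operators only to atoms.

Let $\Sigma$ consist of the subformulas of $\varphi_0$ and all $A^i_jp$ with $p\in P$. For $w\subseteq\Sigma$, let $\hat w$ be the conjunction of the members of $w$ and the negations of the other members of $\Sigma$. Call $w$ a *type* if $\hat w$ is consistent. For a set $X$ of types, put $\hat X=\bigvee_{w\in X}\hat w$.

Fix a type $w_0$ containing $\varphi_0$, and let $\alpha$ be the conjunction of the awareness literals in $\hat w_0$.

**Definition 5.** The *canonical structure* is defined as follows, where agreement refers to formulas in $\Sigma$.

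- $W$ is the set of types that agree with $w_0$ on awareness formulas.
- $V(p)=\{w:p\in w\}$ and $\mathscr A^i_j=\{p\in P:A^i_jp\in w_0\}$.
- $R_j$ is agreement on all formulas $L_j\psi$ and $C^k_j\psi$, for $k\in\mathcal G$.
- For $j\ne i$, $E^i_j$ is agreement on $\mathscr A^i_j$ and all formulas $C^i_j\psi$.
- $E^i_i$ is agreement on $\mathscr A^i_i$ and all formulas $C^i_k\psi$, for $k\in\mathcal G$.
- $S^i_j=R_j\sqcup E^i_j$.

By AI, this is a structure that satisfies the conditions of Lemma 1. By propositional reasoning, $\vdash\alpha\leftrightarrow\hat W$. Hence, if a Boolean combination $\psi$ of members of $\Sigma$ selects the types $X\subseteq W$, then $\vdash\hat X\leftrightarrow\alpha\wedge\psi$.

**Lemma 6.** *If $X$ is a non-empty union of $R_j$-classes, then $\vdash\hat X\to L_j\hat X$. If $X$ is an $S^i_j$-class, then $\vdash\hat X\to C^i_j\hat X$.*

*Proof.* For $O\in\{L_j,C^i_j\}$, call $\psi$ *$O$-fixed* if $\vdash\psi\to O\psi$ and $\vdash\neg\psi\to O\neg\psi$. This property is preserved by Boolean combinations and provable equivalence. Every formula $O\psi$ is $O$-fixed by S5, and $\alpha$ is $C^i_j$-fixed by KA and NKA. By CL, every $C^k_j$-fixed formula is $L_j$-fixed. The first assertion follows from the definition of $R_j$.

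Let $X$ be an $S^i_j$-class. Its members agree on the formulas $C^i_j\psi$ in $\Sigma$, since both $R_j$ and $E^i_j$ preserve them. Let $\delta$ be the conjunction of $\alpha$ and the corresponding literals. Then $\delta$ is $C^i_j$-fixed.

The set $X$ is a union of $E^i_j$-classes. Among the types satisfying $\delta$, such a class is determined by the values of the atoms in $\mathscr A^i_j$ and, when $i=j$, of the formulas $C^i_k\psi\in\Sigma$ with $k\ne i$. If there are no such atoms or formulas, then $\vdash\hat X\leftrightarrow\delta$ and we are done. Otherwise,

$$\vdash\hat X\leftrightarrow\delta\wedge\sigma$$

for some $(i,j,\mathscr A^i_j)$-stable formula $\sigma$.

Since $X$ is also a union of $R_j$-classes, the first assertion gives $\vdash\delta\to(\sigma\to L_j\sigma)$. Since $\delta$ is $C^i_j$-fixed, we obtain $\vdash\delta\to C^i_j(\sigma\to L_j\sigma)$. The formula $\alpha$ implies the awareness condition of STB, so $\vdash\delta\wedge\sigma\to C^i_j\sigma$. Therefore $\vdash\hat X\to C^i_j\hat X$. ∎

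**Lemma 7.** *In the canonical structure, a formula $\psi\in\Sigma$ holds at $w$ iff $\psi\in w$.*

*Proof.* We use induction on $\psi$. The atomic, awareness and Boolean cases are immediate. Consider $O\psi$, where $O$ is $L_j$ or $C^i_j$, and let $X$ be the corresponding class of $w$.

If $O\psi\in w$, then every member of $X$ contains $O\psi$, and hence contains $\psi$ by T. Conversely, if every member of $X$ contains $\psi$, then $\vdash\hat X\to\psi$. Lemma 6 gives $\vdash\hat w\to O\psi$, so $O\psi\in w$. ∎

**Theorem 5.** *For any number of agents, $\mathbf{ALP}^-$ axiomatizes $\mathcal L^-$. For one agent, STB can be replaced by the single schema $A^a_a\beta\to\mathrm{ind}^a_a(\beta)$, where $\beta$ is a propositional metavariable.*

*Proof.* Soundness is Theorem 4. By Lemmas 7 and 1, every consistent formula holds at a world of a model. With one agent, stable formulas are propositional, so the displayed schema and STB derive each other by AO and AC. ∎

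Thus Theorem 1 fails for one agent, and Theorem 2 fails for one agent if propositional metavariables are admitted.

**Theorem 6.** *If $|\mathcal G|\le2$, the normal modal logic of $\mathcal L_{LC}$ is axiomatized by S5, CL, and the formulas $\mathrm{ind}^i_i(C^i_jp)$ with $j\ne i$.*

*Proof.* These axioms are valid by Theorem 4. Repeat the completeness proof with no awareness formulas in $\Sigma$, with empty awareness sets, and with a tautology for $\alpha$. Lemma 6 now uses only instances $\mathrm{ind}^i_i(\sigma)$ in which $\sigma$ is a Boolean combination of formulas $C^i_j\psi$, for the unique agent $j\ne i$. By S5, $\vdash\sigma\leftrightarrow C^i_j\sigma$. So these instances follow from the stated axioms. ∎

**Remark.** Once $[\equiv]^i_j$ is available, finitely many model-sound rules of width at most one yield STB. Take S5 and necessitation for $[\equiv]^i_j$, together with

$$A^i_jp\wedge p\to[\equiv]^i_jp,\qquad C^i_j\varphi\to[\equiv]^i_j\varphi,\qquad[\equiv]^i_j\varphi\to[\equiv]^i_i\varphi .$$

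With the other entries of Table 1, induction on a stable formula $\varphi$ gives $\big(\bigwedge_{p\in Q}A^i_jp\big)\wedge\varphi\to[\equiv]^i_j\varphi$. Then STB follows from the original induction axiom $C^i_j(\varphi\to[\equiv]^i_jL_j\varphi)\to(\varphi\to C^i_j\varphi)$. So removing $[\equiv]$ raises the width needed for $\theta_n$ from at most one to $n$.

The third displayed schema is valid by (1), but is not listed in (Kubono et al., 2023). None of our proofs relies on the completeness theorem of that paper.

### 5.3 A Finite System with a Fresh Atom

Finally, we go beyond Definition 3 and allow a side condition. A fresh atom can test whether a formula is invariant under $\equiv^i_j$. Put

$$I^i_j(\varphi,q):=A^i_jq\to\mathrm{ind}^i_j(\varphi\leftrightarrow q).$$

**Lemma 8.** *Suppose that $\delta\to I^i_j(\varphi,q)$ is valid and that $q$ occurs in neither $\delta$ nor $\varphi$. If $\delta$ holds at a world $w$ of a model, then $\varphi$ has the same truth value at any two $\equiv^i_j$-related worlds in the $S^i_j$-class of $w$.*

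*Proof.* Let $f(x)\in\{0,1\}$ be the truth value of $\varphi$ at $x$. We define a structure on $W\times\{0,1\}$. For all $k,l$:

- $(x,s)\,E^k_l\,(y,t)$ iff $x\equiv^k_ly$ and $s=t$;
- $(x,s)\,\tilde R_l\,(y,t)$ iff $xR_ly$ and $s+f(x)=t+f(y)$ modulo 2;
- $\tilde S^k_l=\tilde R_l\sqcup E^k_l$.

Let $q$ hold at $(x,s)$ iff $s=1$. Give the other atoms their values at $x$, and add $q$ to every awareness set. The conditions of Lemma 1 hold.

Every $R_l$-step or $\equiv^k_l$-step from $x$ lifts to a step from $(x,s)$, for either $s$. Hence each new class projects onto the corresponding old class. By induction, a formula without $q$ has the same value at $(x,s)$ as at $x$.

The formula $\varphi\leftrightarrow q$ therefore holds at $(x,s)$ iff $s=f(x)$, and this condition is invariant under $\tilde R_j$. At $(w,f(w))$, the formulas $\delta$ and $A^i_jq$ hold, as does the antecedent of $\mathrm{ind}^i_j(\varphi\leftrightarrow q)$. By Lemma 1 and the assumed validity, $s=f(x)$ for every $(x,s)$ in the $\tilde S^i_j$-class of $(w,f(w))$.

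Now let $x\equiv^i_jy$ in the $S^i_j$-class of $w$. The new class contains $(x,s)$ for some $s$, and then it contains $(y,s)$. Hence $f(x)=s=f(y)$. ∎

**Theorem 7.** *For any number of agents, a finite sound and complete system for $\mathcal L^-$ is obtained by replacing STB with the axioms*

$$A^i_jp\to I^i_j(p,q),\qquad I^i_i(C^i_k\psi,q),$$

*where $p$ and $q$ range over atoms, and the rule*

$$\frac{\delta\to I^i_j(\varphi,q)\wedge I^i_j(\psi,q)}{\delta\to\mathrm{ind}^i_j(\varphi)\wedge I^i_j(\neg(\varphi\wedge\psi),q)}$$

*with the side condition that the atom $q$ does not occur in $\delta$, $\varphi$ or $\psi$.*

*Proof.* The axioms are valid by (1) and Lemma 2. Suppose that the premise of the rule is valid and that $\delta$ holds at $w$. By Lemma 8, both $\varphi$ and $\psi$ are invariant under $\equiv^i_j$ in the $S^i_j$-class of $w$. If $A^i_jq$ holds, so is $\neg(\varphi\wedge\psi)\leftrightarrow q$. Lemma 2 gives the conclusion, so the rule preserves validity.

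For completeness, it suffices to derive STB. Let $\varphi$ be $(i,j,Q)$-stable. Since $\mathrm{ind}^i_j$ respects provable equivalence, we may assume that $\varphi$ is built from the generators in Definition 4 by the operation $\neg(\cdot\wedge\cdot)$.

Put $\delta=\bigwedge_{p\in Q}A^i_jp$ and choose a fresh atom $q$. The axioms give $\delta\to I^i_j(\gamma,q)$ for each generator $\gamma$ of $\varphi$. Repeated use of the rule gives $\delta\to I^i_j(\varphi,q)$. One more use, with $\psi=\varphi$, gives $\delta\to\mathrm{ind}^i_j(\varphi)$. ∎

## 6 RELATED WORK

The closest work is (Kubono et al., 2023) and its successors. The awareness axioms and KAC in Table 1 come from that paper. (Kubono, 2024) extends viewpoints to chains of agents and records the counterpart of $[\equiv]^i_j\varphi\to[\equiv]^i_i\varphi$. (Kubono and Tojo, 2025) lets awareness vary between worlds. Both retain an indistinguishability operator in their Hilbert-systems. (Kubono, 2026) translates a fragment of the latter logic into unawareness structures. We know of no earlier axiomatization or lower bound for the $[\equiv]$-free languages studied here.

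When awareness only filters formulas, the situation is different. For example, (van Ditmarsch et al., 2013) axiomatizes awareness and explicit knowledge by finitely many schemas, without an auxiliary operator.

In every model, (1) gives $S^i_i=R_i\sqcup\bigcap_jS^i_j$. So $C^i_i$ is a form of the common distributed knowledge axiomatized in (Baltag and Smets, 2020). Their language has modalities for intersections of relations. Theorem 3 concerns a language in which the intersection constrains the frames but has no modality.

The strategy of Theorems 1 and 3 is to build defective structures whose defects no small axiom detects. It goes back to (Monk, 1969). Lower bounds that persist under added operations appear in (Andréka, 1997). A related result on the need for an auxiliary operator, in dynamic topological logic, is (Fernández-Duque, 2014).

Rules with fresh atoms originate in (Gabbay, 1981) and are studied in general in (Venema, 1993). In awareness logic, (Halpern, 2001) uses a rule with a condition on the occurrence of atoms.

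## 7 CONCLUSION

We have measured what the operator $[\equiv]^i_j$ contributes to the proof theory of $\mathcal{ALP}$. With two or more agents and model-sound rules, removing it raises the width needed for a formula on $n$ atoms from at most one to $n$, and no frame operator compensates for the loss. In the original schematic format, no choice of rules gives a finite axiomatization of $\mathcal L^-$. For $L_j$ and $C^i_j$ alone, finite axiomatizability as a normal modal logic ends at two agents. On the positive side, the stability axioms are complete, and a fresh-atom rule generates them finitely.

One case remains open. For two or more agents, we do not know whether $\mathcal L^-$ has a finite axiomatization without side conditions that combines propositional metavariables with rules that are not model-sound. By Theorems 1 and 2, any finite system in the sense of Definition 3 would need both.
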